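# A short proof of the convergence rate of the accelerated adaptive two-step Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Yang and Cao obtained the local order $\nu\gamma+\gamma^2(1+\nu)$ for their accelerated adaptive two-step Levenberg–Marquardt method. They assumed a Hölderian local error bound of order $\gamma$, a Hölder continuous Jacobian of order $\nu$, and $\nu>\max\{2(1/\gamma-1),1/(2\gamma)\}$, where $\gamma,\nu\in(0,1]$. We give a short proof of a stronger result. Suppose only that $\nu\ge1/2$ and $\gamma(1+\nu)>1$. If one iterate is close enough to a solution at which the two Hölderian conditions hold, then the method, run with zero tolerance, either stops at a solution or converges to one with Q-order $1+2\nu$. This order is sharp. The proof uses no singular value decomposition and no rank condition. It rests on the observation that, when $\gamma(1+\nu)>1$, the Hölderian error bound implies the ordinary one, even at nonisolated solutions.

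**Keywords:** nonlinear equations; Levenberg–Marquardt method; Hölderian local error bound; nonisolated solutions; convergence rate

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. All vector norms are Euclidean, and $N(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. We write $D(x)=\operatorname{dist}(x,X^*)$, and $\bar x$ denotes a point of $X^*$ nearest to $x$. At an iterate $x_k$, with $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg–Marquardt (LM) method [1, 2] takes the step

$$\tilde d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad \lambda_k>0 .$$

Yamashita and Fukushima [3] showed that, for $\lambda_k=\|F_k\|^2$, quadratic convergence requires only the local error bound $cD(x)\le\|F(x)\|$ in place of nonsingularity. Fan and Yuan [4] extended this to $\lambda_k=\|F_k\|$ through the singular value decomposition (SVD) of $J_k$, and Fischer [5] treated $\lambda_k=\|J_k^TF_k\|$. Fan [6] reached cubic convergence by taking a second step with the same matrix, and later added a line search along that step [7].

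Ahookhosh et al. [8], Wang and Fan [9], and Zheng et al. [10] studied LM methods under the Hölderian error bound $cD(x)\le\|F(x)\|^\gamma$, with $J$ Hölder continuous of order $\nu$. In this setting, Zhu, Yang and Cao [11] introduced the accelerated adaptive two-step LM (AATLM) algorithm. Their main result [11, Theorem 3.1] gives the order $\nu\gamma+\gamma^2(1+\nu)$ when

$$\nu>\max\Big\{2\Big(\frac1\gamma-1\Big),\frac1{2\gamma}\Big\}. \tag{1.2}$$

Their analysis presupposes that the iterates approach $X^*$, and some such premise is necessary (Example 4.2). Their proof, the only one known to us for this algorithm, follows the SVD approach of [4, 6, 7]. It takes the rank of $J$ to be locally constant on $X^*$, with reference to [12], applies singular value perturbation theory, and estimates three components of each of two residuals in the course of five lemmas.

We prove the theorem from two elementary lemmas and a routine estimate of the trust region ratio. First, a midpoint argument shows that if $\gamma(1+\nu)>1$, then

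$$\|J(x)^TF(z)\|\ge\sigma D(z)\qquad\text{for all } x,z \text{ near the solution}, \tag{1.3}$$

with some $\sigma>0$. This removes $\gamma$ from the problem. Second, since $x$ and $z$ in (1.3) are independent, one estimate covers both steps of the algorithm when $\nu\ge1/2$. Third, the decrease of $\|F_k\|$ bounds the length of the steps, so one iterate close to the solution suffices. The resulting order $1+2\nu$ equals that of [11] when $\gamma=1$ and exceeds it when $\gamma<1$.

The closest precedent for the first step is [8, Proposition 1]: at an *isolated* solution, $\gamma(1+\nu)>1$ forces the Jacobian to be injective. Rebjock and Boumal [13, Appendix B] discuss a similar gap for Łojasiewicz exponents. We have not found (1.3) under these hypotheses for nonisolated solutions. The dyadic summation in its proof is the classical device, familiar from Marchaud's inequality, for passing from second to first differences. The other ingredients are known. The bound on the step comes from [3], the use of the normal equations with an error bound for $J^TF$ appears in [5] and [8, Proposition 4], and the path length argument is of Łojasiewicz type, as in [14].

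Section 2 states the algorithm, estimates the ratio, and reproves the global convergence theorem of [11]. Section 3 establishes the rate. Section 4 examines the hypotheses through examples, and Section 5 concludes.

## 2. Algorithm and global convergence

We recall the method of [11]. Put $g_k=J_k^TF_k$ and

$$\lambda_k=\mu_k\Big(\theta\frac{\|F_k\|}{1+\|F_k\|}+(1-\theta)\frac{\|g_k\|}{1+\|g_k\|}\Big). \tag{2.1}$$

For any point $z$, let $d_k(z)=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(z)$. This vector minimizes $\|F(z)+J_kd\|^2+\lambda_k\|d\|^2$ over $d$, and

$$J_k^T\big(F(z)+J_kd_k(z)\big)=-\lambda_kd_k(z),\qquad \lambda_k\|d_k(z)\|\le\|J_k^TF(z)\|. \tag{2.2}$$

The two steps and the trial step are

$$\tilde d_k=d_k(x_k),\qquad y_k=x_k+\tilde d_k,\qquad \hat d_k=d_k(y_k),\qquad s_k=\tilde d_k+\alpha_k\hat d_k. \tag{2.3}$$

If $\hat d_k=0$, set $\alpha_k=1$. Otherwise $J_k\hat d_k\ne0$, since $\hat d_k$ lies in the range of $J_k^T$ by (2.2), and

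$$\alpha_k=\min\{\tilde\alpha_k,1+\bar\alpha_k\},\qquad \tilde\alpha_k=1+\frac{\lambda_k\|\hat d_k\|^2}{\|J_k\hat d_k\|^2}. \tag{2.4}$$

For $k\ge1$, the modified Metropolis criterion sets $\bar\alpha_k=1$ if $|r_{k-1}-1|\le\tau$, and $\bar\alpha_k=\exp(-|r_{k-1}-1|/0.99^k)$ otherwise. Here $r_k=Ared_k/Pred_k$, where

$$\begin{aligned}
Ared_k&=\|F_k\|^2-\|F(x_k+s_k)\|^2,\\
Pred_k&=\|F_k\|^2-\|F_k+J_k\tilde d_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2 .
\end{aligned}$$

**Algorithm 1** (AATLM).

**Step 0.** Choose $x_0$, $\mu_0>m_0>0$, $\theta\in[0,1]$, $\bar\alpha_0>0$, $\tau\in(0,1)$, $0<q_0<q_1<q_2<1$ and $0<a_2<1<a_1$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise compute $s_k$ from (2.1)–(2.4).

**Step 2.** Set $x_{k+1}=x_k+s_k$ if $r_k\ge q_0$, and $x_{k+1}=x_k$ otherwise.

**Step 3.** Set $\mu_{k+1}=a_1\mu_k$ if $r_k\le q_1$, $\mu_{k+1}=\mu_k$ if $q_1<r_k\le q_2$, and $\mu_{k+1}=\max\{a_2\mu_k,m_0\}$ if $r_k>q_2$. Increase $k$ by one and return to Step 1.

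**Remark 2.1.** The implementation in [11] stops when $\|g_k\|\le\varepsilon$ and omits the second step when $\|\hat d_k\|\le\varepsilon$. Asymptotic statements concern $\varepsilon=0$, which is the algorithm above. The proof of the rate in [11] likewise retains the second step throughout.

Clearly $\mu_k\ge m_0$. If $\hat d_k\neq0$, then by (2.2) the convex quadratic $\alpha\mapsto\|F(y_k)+\alpha J_k\hat d_k\|^2$ has its minimum at $\tilde\alpha_k$, so it decreases on $[0,\tilde\alpha_k]$. Hence in all cases

$$1\le\alpha_k\le2+\bar\alpha_0,\qquad \|F(y_k)+\alpha_kJ_k\hat d_k\|\le\|F(y_k)+J_k\hat d_k\|\le\|F(y_k)\|. \tag{2.5}$$

The convergence proofs use nothing else about $\alpha_k$.

We shall work on convex sets $\Omega$ on which, for some $L,\kappa>0$ and $\nu\in(0,1]$,

$$\|J(x)\|\le L,\qquad\|J(x)-J(x')\|\le\kappa\|x-x'\|^\nu. \tag{2.6}$$

Integrating $J$ along the segment $[z,z']$ gives, for $x,z,z'\in\Omega$,

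$$\|F(z')-F(z)-J(x)(z'-z)\|\le\kappa\max\{\|z-x\|,\|z'-x\|\}^\nu\,\|z'-z\|. \tag{2.7}$$

Below, $C$ denotes a positive constant that may change from line to line, and $A\asymp B$ means $A=O(B)$ and $B=O(A)$.

**Lemma 2.1.** *Let (2.6) hold on a convex set containing $x_k$, $y_k$ and $x_k+s_k$, and put $h_k=\|\tilde d_k\|+\|\hat d_k\|$. Then*

$$Pred_k\ge\frac{\|g_k\|^2}{L^2+\lambda_k},\qquad |Ared_k-Pred_k|\le C(\|F_k\|+h_k)h_k^{1+\nu},$$

*where $C$ depends only on $L,\kappa,\nu$ and $\bar\alpha_0$.*

*Proof.* By (2.5) and (2.2),

$$Pred_k\ge\|F_k\|^2-\|F_k+J_k\tilde d_k\|^2=-g_k^T\tilde d_k+\lambda_k\|\tilde d_k\|^2\ge g_k^T(J_k^TJ_k+\lambda_kI)^{-1}g_k ,$$

which gives the first bound. Next,

$$Ared_k-Pred_k=\big(\|F_k+J_k\tilde d_k\|^2-\|F(y_k)\|^2\big)+\big(\|F(y_k)+\alpha_kJ_k\hat d_k\|^2-\|F(x_k+s_k)\|^2\big).$$

All four vectors have norm $O(\|F_k\|+h_k)$, and the two in each bracket differ by $O(h_k^{1+\nu})$ by (2.7). □

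The next theorem is [11, Theorem 2.1]. Its proof is the usual trust region argument (see [15]), and Section 3 does not depend on it.

**Theorem 2.1.** *If (2.6) holds on $\mathbb R^n$ and Algorithm 1 does not stop, then $g_k\to0$.*

*Proof.* Since $Pred_k>0$, the sequence $\|F_k\|$ is nonincreasing. Fix $\epsilon>0$ and let $K=\{k:\|g_k\|\ge\epsilon\}$. For $k\in K$ we have $\|F_k\|\ge\epsilon/L$, so $\lambda_k\asymp\mu_k\ge m_0$. Then (2.2) gives in turn $\tilde d_k=O(1/\mu_k)$, $F(y_k)=O(1)$ and $\hat d_k=O(1/\mu_k)$. By Lemma 2.1,

$$\|s_k\|=O(1/\mu_k),\qquad 1/\mu_k=O(Pred_k),\qquad |r_k-1|=O(\mu_k^{-\nu})\qquad(k\in K).$$

Thus $\|x_{k+1}-x_k\|=O(\|F_k\|^2-\|F_{k+1}\|^2)$ on $K$, and $\sum_{k\in K}\|x_{k+1}-x_k\|<\infty$.

Suppose that $K$ contains all large $k$. Then $\mu_k$ is bounded, since $r_k>q_2$ whenever $\mu_k$ is large. Each accepted step therefore lowers $\|F_k\|^2$ by a fixed amount, so eventually all steps are rejected. This forces $\mu_k\to\infty$, a contradiction.

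Hence for each $k$ there is a least $l\ge k$ outside $K$, and $\|x_l-x_k\|\to0$ as $k\to\infty$ by the summability above. Since

$$\|g_k-g_l\|\le\kappa\|F_0\|\,\|x_k-x_l\|^\nu+L^2\|x_k-x_l\|,$$

we obtain $\limsup\|g_k\|\le\epsilon$. As $\epsilon$ is arbitrary, $g_k\to0$. □

## 3. Convergence rate of the AATLM algorithm

The local hypothesis is that of [11].

**Assumption 3.1.** *There are $x^*\in X^*$, constants $b,c,\kappa>0$ and exponents $\gamma,\nu\in(0,1]$ such that, for all $x,x'\in N(x^*,b)$,*

$$cD(x)\le\|F(x)\|^\gamma,\qquad \|J(x)-J(x')\|\le\kappa\|x-x'\|^\nu .$$

Thus (2.6) and (2.7) hold on $N(x^*,b)$ for some $L$. Unless stated otherwise, constants in this section depend only on $F$, on the data in Assumption 3.1 and on the fixed parameters of the algorithm. They do not depend on $x_k$ or $\mu_k$.

The idea of the first lemma is that the midpoint of two nearby solutions is very close to $X^*$. A direction that leaves $X^*$ at a small scale must then continue to leave it up to a fixed scale, where the Hölderian bound is as good as a linear one.

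**Lemma 3.1.** *Let Assumption 3.1 hold with $p:=\gamma(1+\nu)>1$. There are $\rho,\sigma>0$ such that*

$$\sigma D(z)\le\|J(x)^TF(z)\|\le L\|F(z)\|\le L^2D(z)\qquad\text{for all }x,z\in N(x^*,\rho). \tag{3.1}$$

*Proof.* The last two inequalities hold for any $\rho\le b/2$, so we prove the first. Let $w\in X^*\cap N(x^*,b/2)$. The error bound and (2.7) give

$$D(w+v)\le C\big(\|J(w)v\|^\gamma+\|v\|^p\big)\qquad(\|v\|\le b/2). \tag{3.2}$$

Let $\|v\|\le b/8$, and let $w'$ be a solution nearest to $w+2v$. Then $\|w'-w\|\le4\|v\|$. Since $F(w)=F(w')=0$, (2.7) gives $\|J(w)(w'-w)\|\le C\|v\|^{1+\nu}$. By (3.2), the midpoint $(w+w')/2$ is within $C\|v\|^p$ of $X^*$. Its distance from $w+v$ is $\frac12D(w+2v)$, so

$$D(w+v)\le\tfrac12D(w+2v)+C\|v\|^p. \tag{3.3}$$

Now let $0<t_0\le b/4$ and $z\in N(x^*,t_0)\setminus X^*$. Put

$$w=\bar z,\qquad u=\frac{z-w}{D(z)},\qquad\psi(t)=\frac{D(w+tu)}t .$$

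Then $\psi(D(z))=1$, and (3.3) reads $\psi(t)\le\psi(2t)+Ct^{p-1}$ for $t\le b/8$. Starting from $D(z)$, double the argument until it reaches a value $t\in(t_0/2,t_0]$. Because $p>1$, the errors form a geometric series with sum $O(t^{p-1})$. Together with (3.2), this gives

$$1\le\psi(t)+Ct^{p-1}\le C_1\big((t_0/2)^{\gamma-1}\|J(w)u\|^\gamma+t_0^{p-1}\big),$$

where $C_1$ is independent of $z$ and $t_0$. Fix $t_0$ so that $C_1t_0^{p-1}\le1/2$. Then $\|J(w)u\|\ge\beta$ for some $\beta>0$ independent of $z$.

Finally, let $x,z\in N(x^*,\rho)$ with $\rho\le t_0$ and $z\notin X^*$. Both $J(x)u$ and $F(z)/D(z)$ are within $O(\rho^\nu)$ of $J(w)u$, whose norm lies in $[\beta,L]$. For small $\rho$ their inner product is therefore at least $\beta^2/2$, and

$$\|J(x)^TF(z)\|\ge(J(x)u)^TF(z)\ge\tfrac12\beta^2D(z).\qquad\square$$

Write $e_k=D(x_k)$. For $x_k\in N(x^*,\rho)$, (3.1) and (2.1) give

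$$\|F_k\|\asymp\|g_k\|\asymp e_k,\qquad\lambda_k\asymp\mu_ke_k. \tag{3.4}$$

In particular, the algorithm can stop in this ball only at a solution.

**Lemma 3.2.** *Let Assumption 3.1 hold with $\nu\ge1/2$ and $\gamma(1+\nu)>1$. If $x_k\notin X^*$ is sufficiently close to $x^*$, then*

$$h_k=O\Big(\frac{e_k}{1+\lambda_k}\Big),\qquad D(x_k+s_k)=O\big((\lambda_k+e_k^\nu)^2e_k\big).$$

*Proof.* Put $\eta=\lambda_k+e_k^\nu$. Consider a point $z$ with $\|z-x_k\|=O(e_k)$, and let $d=d_k(z)$. We shall take $z=x_k$ and then $z=y_k$. Every point that occurs is within $O(e_k)$ of $x_k$, and so lies in $N(x^*,\rho)$ when $x_k$ is close to $x^*$.

Compare the minimizer $d$ with $\bar z-z$. By (2.7),

$$\lambda_k\|d\|^2\le\|F(z)+J_k(\bar z-z)\|^2+\lambda_kD(z)^2\le(Ce_k^{2\nu}+\lambda_k)D(z)^2 .$$

Since $e_k^{2\nu}\le e_k=O(\lambda_k)$ by (3.4), we get $\|d\|=O(D(z))$. Also $\lambda_k\|d\|=O(D(z))$ by (2.2). Hence

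$$\|d\|=O\big(D(z)/(1+\lambda_k)\big). \tag{3.5}$$

By (2.7), $F(z+d)=F(z)+J_kd+O(e_k^\nu D(z))$. Multiplying by $J_k^T$ and using (2.2), we find

$$J_k^TF(z+d)=-\lambda_kd+O(e_k^\nu D(z))=O(\eta D(z)).$$

By (3.1), $D(z+d)$ and $\|F(z+d)\|$ obey the same bound. Therefore

$$D(z+d)=O(\eta D(z)),\qquad\|F(z)+J_kd\|=O(\eta D(z)). \tag{3.6}$$

Taking $z=x_k$ gives $\|\tilde d_k\|=O(e_k/(1+\lambda_k))$, so $D(y_k)=O(e_k)$ and the choice $z=y_k$ is allowed. Now (3.5) yields the bound on $h_k$, while (3.5) and (3.6) yield

$$D(y_k)=O(\eta e_k),\qquad\|\hat d_k\|=O(\eta e_k),\qquad\|F(y_k)+J_k\hat d_k\|=O(\eta^2e_k).$$

By (2.7) and (2.5),

$$\|F(x_k+s_k)\|\le\|F(y_k)+\alpha_kJ_k\hat d_k\|+O(e_k^\nu\|\hat d_k\|)=O(\eta^2e_k),$$

and (3.1) finishes the proof. □

**Theorem 3.1.** *Let Assumption 3.1 hold with $\nu\ge1/2$ and $\gamma(1+\nu)>1$. There is $\delta>0$ with the following property. If some iterate $x_{k_0}$ lies in $N(x^*,\delta)$, then Algorithm 1 either stops at a solution or converges to a solution $x_\infty$, and in the latter case*

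$$e_{k+1}=O(e_k^{1+2\nu}),\qquad\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^{1+2\nu}),\qquad\|s_{k+1}\|=O(\|s_k\|^{1+2\nu})$$

*as $k\to\infty$. The constants in these three estimates may depend on $\mu_{k_0}$, but $\delta$ does not.*

*Proof.* For $x_k\notin X^*$ near $x^*$, Lemmas 2.1 and 3.2 and (3.4) give

$$\frac{e_k^2}{1+\lambda_k}=O(Pred_k),\qquad|Ared_k-Pred_k|=O\Big(\frac{e_k^{2+\nu}}{1+\lambda_k}\Big).$$

Hence $|r_k-1|=O(e_k^\nu)$, whatever the value of $\mu_k$. Choose $\rho_1\in(0,\rho]$ so that Lemma 3.2 applies and $r_k>q_2$ whenever $x_k\in N(x^*,\rho_1)\setminus X^*$. For such $x_k$ the step is accepted, $\mu_{k+1}\le\mu_k$, and

$$\|s_k\|=O\Big(\frac{e_k}{1+\lambda_k}\Big),\qquad\frac{e_k}{1+\lambda_k}=O\Big(\frac{Ared_k}{2\|F_k\|}\Big),\qquad\frac{Ared_k}{2\|F_k\|}\le\|F_k\|-\|F_{k+1}\|. \tag{3.7}$$

Thus $\|s_k\|\le C_2(\|F_k\|-\|F_{k+1}\|)$ for a constant $C_2$.

Set $\delta=\rho_1/(1+C_2L)$. If $x_{k_0},\dots,x_k$ lie in $N(x^*,\rho_1)\setminus X^*$, telescoping gives

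$$\|x_{k+1}-x^*\|\le\delta+C_2\|F_{k_0}\|\le(1+C_2L)\delta=\rho_1 .$$

By induction the iterates never leave $N(x^*,\rho_1)$. Suppose that the algorithm does not stop at a solution. Then it does not stop at all, and telescoping again shows that $x_k$ converges to a point $x_\infty$ with

$$\|x_k-x_\infty\|\le C_2\|F_k\|=O(e_k)\qquad(k\ge k_0).$$

Since $\mu_k\le\mu_{k_0}$, we have $\lambda_k=O(e_k)$, with a constant now depending on $\mu_{k_0}$. So (3.7) implies $e_k\to0$, that is, $x_\infty\in X^*$, and Lemma 3.2 gives $e_{k+1}=O(e_k^{1+2\nu})$. The other two estimates follow because, for large $k$,

$$e_k\le\|x_k-x_\infty\|=O(e_k),\qquad \tfrac12e_k\le e_k-e_{k+1}\le\|s_k\|=O(e_k).\qquad\square$$

We now recover [11, Theorem 3.1]. The premise that the iterates approach $X^*$ is asserted at the end of Section 2 of [11] and used in the proof of Lemma 3.1 there. We need it only along a subsequence.

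**Corollary 3.1.** *Let Assumption 3.1 and (1.2) hold. Suppose that Algorithm 1 generates an infinite sequence with $x_k\in N(x^*,b/4)$ for all large $k$ and $\liminf e_k=0$. Then $x_k$ converges to a solution with Q-order at least $1+2\nu$, and hence with order at least $\nu\gamma+\gamma^2(1+\nu)$.*

*Proof.* Condition (1.2) gives $\nu>1/2$ and $\nu>1/\gamma-1$, the latter being $\gamma(1+\nu)>1$. The sequence has an accumulation point in $X^*\cap N(x^*,b/4)$, and Assumption 3.1 holds at that point with radius $b/2$. Apply Theorem 3.1 there, and note that $\nu\gamma+\gamma^2(1+\nu)\le1+2\nu$. □

If the ball $N(x^*,b/4)$ in [11] is instead understood to be sufficiently small, Theorem 3.1 applies directly and the condition $\liminf e_k=0$ is unnecessary. For a Lipschitz continuous Jacobian, Theorem 3.1 gives cubic convergence for every $\gamma>1/2$. In that case [11] requires $\gamma>2/3$ and gives the order $\gamma+2\gamma^2$.

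## 4. Examples

The first example shows that the order $1+2\nu$ cannot be raised and that the inequality $\gamma(1+\nu)>1$ must be strict.

**Example 4.1.** Let $n=m=1$, $\nu\in[1/2,1]$, $x^*=0$ and $F(x)=\omega x+|x|^{1+\nu}$ with $\omega\in\{0,1\}$. If $x_k>0$, then $J_k=\omega+(1+\nu)x_k^\nu$ and

$$x_k>y_k\ge x_k-F_k/J_k=\nu x_k^{1+\nu}/J_k>0 .$$

Since $\alpha_k\le1+\lambda_k/J_k^2$, whether or not the step is accepted we have

$$x_{k+1}\ge y_k-\frac{F(y_k)}{J_k}=\frac{y_k\big((1+\nu)x_k^\nu-y_k^\nu\big)}{J_k}\ge\frac{\nu^2x_k^{1+2\nu}}{J_k^2}.$$

For $\omega=1$, Assumption 3.1 holds for every $\gamma\in(0,1]$, and the order from a small $x_0>0$ is exactly $1+2\nu$. For $\omega=0$, it holds with $\gamma(1+\nu)=1$. Then $x_{k+1}\ge\nu^2x_k/(1+\nu)^2$, so convergence is at best linear.

The second example shows that, for a given $b$, the condition $x_k,y_k\in N(x^*,b/4)$ does not by itself make the iterates approach $X^*$.

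**Example 4.2.** Fix $b\in(0,1)$ and $a=b/8$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $a$. Define $F(x)=(x-a\chi(x),\chi(x))^T$. Then $X^*=\{0\}$, and Assumption 3.1 holds on $N(0,b)$ with $\gamma=\nu=1$. Near $a$ we have $F(x)=(x-a,1)^T$, so

$$y_k-a=\frac{\lambda_k}{1+\lambda_k}(x_k-a),\qquad x_k+s_k-a=\Big(1-\frac{\alpha_k}{1+\lambda_k}\Big)(y_k-a),\qquad1\le\alpha_k\le1+\lambda_k .$$

A run started near $a$ keeps every $x_k$ and $y_k$ between $x_0$ and $a$. It stays in $N(0,b/4)$ and never approaches the solution.

## 5. Conclusions

For a Jacobian that is Hölder continuous of order $\nu$, a local error bound of order $\gamma>1/(1+\nu)$ implies one of order $1$. With this fact, the rate of the AATLM algorithm follows from a single estimate applied twice, and for $\nu\ge1/2$ the sharp local order is $1+2\nu$. Lemma 3.1 does not involve the algorithm, so it applies equally to other methods analyzed in this range of exponents. We have not determined the rate for $\nu<1/2$.
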